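# Seasonal unit root tests under periodic variation with many seasons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou and Politis derived the null limits of the augmented HEGY statistics for quarterly data with periodically varying errors. Weekly, daily and hourly series, however, often have more seasons than observed years. This paper extends their theorem to a number of seasons $S$ that may grow with the number of years $T$, as fast as $\exp(o(T^{1/18}))$ for sub-Gaussian innovations. The limits hold under every null hypothesis, whichever other seasonal roots are present, and the tests are consistent. Periodic variation turns out to distort noticeably only a bounded number of the frequency-by-frequency tests. For linear errors, all HEGY statistics are coupled simultaneously with their Brownian limits, at rate $T^{-1/2}$ up to logarithms for suitable lag orders. This gives the null law of the joint test of all $S$ roots for $S$ almost as large as $T$. Finally, a bootstrap that needs no knowledge of the nuisance roots is shown to be consistent.

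## 1. Introduction

The HEGY test [9] decides which $S$-th roots of unity are autoregressive roots of a seasonal time series. Its limit theory rests on the asymptotic orthogonality of components integrated at different frequencies [4]. General periods are treated in [15], general linear errors in [6], and seasonal heteroscedasticity in [2, 3].

Zou and Politis [17] let the whole autocovariance structure vary with the season. Their Theorem 3.1 gives the limits of the augmented HEGY statistics for $S=4$, assuming that all four unit roots are present, that the errors are an invertible VARMA process, and that the lag order $k$ grows polynomially with $k=o(T^{1/3})$. Single real roots have Dickey–Fuller limits, while joint tests have non-pivotal limits. The extension to other null hypotheses is stated there in a remark, and consistency of the tests is conjectured.

All these results hold $S$ fixed. Thirty years of daily data give $S=365$ and $T=30$, so the regression contains many more integrated regressors than there are years. Does the theory still apply? Dickey and Zhang [7] let the period grow for the one-parameter Dickey–Hasza–Fuller test. We know of no such result for the HEGY regression, even with iid errors.

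This paper shows that it does apply. Theorem 3.1 below contains the theorem of [17], allows $S$ to grow, covers every configuration of roots, and proves the conjectured consistency for stable errors. Theorem 3.2 adds a rate of approximation and treats joint tests of a growing number of roots. Theorem 4.1 provides critical values.

The proofs express all regressors in Fourier coordinates. Each off-diagonal entry of the Gram matrix is then a quadratic form whose coefficients are geometric sums, and summing along a row costs only a logarithm. We therefore invert the Gram matrix in the maximum row-sum norm, rather than in the spectral norm used by [13, 17]. The seasonally averaged process that identifies the limit of the fitted lag polynomial is taken from [10, 17].

Section 2 gives the model and assumptions. Section 3 states the limit theorems, and Section 4 treats the bootstrap. All proofs are in the Appendix.

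## 2. Periodically varying time series

Let $S\ge2$, $n=ST$ and $\omega_j=2\pi j/S$, with $j$ read modulo $S$. Call a set $\mathcal B$ of indices *symmetric* if $\mathcal B=-\mathcal B$. For an unknown symmetric set $\mathcal R$, possibly empty, the data satisfy
$$\Delta_{\mathcal R}(L)Y_\tau=V_\tau,\quad \tau=1,\dots,n,\qquad \Delta_{\mathcal R}(z)=\prod_{j\in\mathcal R}(1-e^{i\omega_j}z),\tag{2.1}$$
where $L$ is the lag operator and $Y_\tau=V_\tau=0$ for $\tau\le0$. The period $S$, the set $\mathcal R$ and the law of $V=(V_1,\dots,V_n)'$ may all depend on $T$. The constant $K\ge1$ below does not. We write $\|\cdot\|_r$ for the $L^r$ norm and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 1.** $EV_u=0$ and $EV_uV_v=\gamma(u,v)+e(u,v)$ for $u,v\ge1$. Here $\gamma$ is a covariance function on $\mathbb Z$ with $\gamma(u+S,v+S)=\gamma(u,v)$ and $|\gamma(u,v)|\le g(u-v)$, where $g$ is even, and
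$$\sum_d(1+|d|/S)g(d)\le K,\qquad \sum_{u,v}|e(u,v)|\le KS.$$
With $\tilde\gamma(d)=S^{-1}\sum_{s=1}^S\gamma(s,s-d)$, the averaged spectral density $f(\omega)=\sum_d\tilde\gamma(d)e^{-i\omega d}$ is at least $1/K$. Its AR($\infty$) filter $\psi(z)=\sum_{h\ge0}\psi_hz^h$, with $\psi_0=1$, satisfies $\sum_h|\psi_h|\le K$.

The term $e$ accommodates start-up effects. Only the averaged process must be invertible, so some seasons may have zero variance. If $\sigma^2$ is its innovation variance, then $f|\psi|^2=\sigma^2\in[1/K,K]$ on the unit circle, and $\psi(\pm1)>0$.

**Assumption 2.** For some $q=q_T\ge2$, all $2\le r\le q$ and all real matrices $Q$,
$$\|V'QV-EV'QV\|_r\le Kr\|Q\|_F.$$

**Assumption 3.** Let $X_{j,\tau}=\sum_{u\le\tau}e^{-i\omega_ju}V_u$. For any fixed number of pairs $(j,r)$ with $r\in[0,1]$ and $j$ allowed to depend on $T$, the joint law of the real and imaginary parts of $n^{-1/2}X_{j,\lfloor nr\rfloor}$ is at Prokhorov distance $o(1)$ from the centred normal law with the same covariance.

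Rates of approximation require more structure.

**Assumption 4.** $V_\tau=\sum_{h\ge0}\theta_{\tau,h}\epsilon_{\tau-h}$ for $\tau\ge1$, where $\theta_{\tau+S,h}=\theta_{\tau,h}$, $|\theta_{\tau,h}|\le\theta_h^*$ and $\sum_h(1+h/S)\theta^*_h\le K$. The $\epsilon_\tau$ are independent, with mean zero, variance one and $E\exp(\epsilon_\tau^2/K)\le2$.

**Proposition 2.1.** The following hold for a suitable $K$.

(a) Consider the quarterly model of [17] under their Assumption 1.A or 1.B, with nonsingular innovation covariance, and their Assumption 2.A or 2.B. Suppose the periodic autoregressive filter left after removing the unit roots is stable, which is automatic when all four roots are present. Then Assumptions 1–3 hold with $q=2$.

(b) Assumption 4 implies Assumption 2 for every $q$, and Assumption 3. If the exponential moment is replaced by bounded moments of a fixed order $2q\ge4$, then Assumption 2 holds for that $q$, and Assumption 3 still holds.

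**Hypotheses.** For a nonempty symmetric set $\mathcal B$, we test $H_0^{\mathcal B}:\mathcal B\subset\mathcal R$ against its complement.

## 3. Augmented HEGY test with many seasons

### 3.1 Augmented HEGY test

Let $k\ge1$, $p=S+k$ and $0\le n_0\le p$. The HEGY regression is
$$(1-L^S)Y_\tau=\sum_{j}\hat\pi_j\sum_{h=1}^Se^{ih\omega_j}Y_{\tau-h}+\sum_{h=1}^k\hat\phi_h(1-L^S)Y_{\tau-h}+\hat e_\tau,\quad n_0<\tau\le n.\tag{3.1}$$
Real and imaginary parts give the usual cosine and sine regressors. Let $\hat\sigma^2=\sum\hat e_\tau^2/(n-n_0-p)$. Let $F_{\mathcal B}$ be the $F$-statistic for the $|\mathcal B|$ real restrictions $\pi_j=0$, $j\in\mathcal B$. For the real roots, namely $j=0$ and, if $S$ is even, $j=S/2$, let $t_j$ be the $t$-statistic.

Put $m=p-|\mathcal R|\ge k$. Let $\psi^{(m)}(z)=\sum_{h=0}^ma_hz^h$, with $a_0=1$, be the Yule–Walker filter of order $m$ for $\tilde\gamma$, and let $\sigma_m^2$ be its prediction variance. Set $a_h=0$ for $h>m$. Two quantities govern our approximations:
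$$\rho_T=q^6S^{5/q}p^{1/q}(\log p)^3\sqrt{p/n},\qquad \delta_T=\sum_{h\ge1}|a_h-\psi_h|.$$
We show in Appendix D that
$$\delta_T\le(K\sqrt m+1)\sum_{h>m}|\psi_h|.\tag{3.2}$$

Let $\mathbf B$ be an $S$-dimensional Brownian motion with covariance $\Omega_{ss'}=\sum_{t\in\mathbb Z}\gamma(s,s'+tS)$. Define
$$W_j=\frac{\sum_{s=1}^Se^{-i\omega_js}\mathbf B_s}{\sqrt{Sf(\omega_j)}},\qquad \xi_j=\frac{\int_0^1\overline{W_j}\,dW_j}{(\int_0^1|W_j|^2)^{1/2}},\qquad F^\infty_{\mathcal B}=\frac1{|\mathcal B|}\sum_{j\in\mathcal B}|\xi_j|^2.$$
Then $E|W_j(1)|^2=1$. For a real root, $\xi_j$ has the Dickey–Fuller law.

### 3.2 Tests of boundedly many roots

**Theorem 3.1.** *Suppose Assumptions 1–3 hold, $\rho_T\to0$ and $\delta_T\to0$.*

*(a) If $\mathcal B=\mathcal B_T\subset\mathcal R$ has bounded cardinality, then*
$$\sup_x|P(F_{\mathcal B}\le x)-P(F^\infty_{\mathcal B}\le x)|\to0.$$
*For a real root $j\in\mathcal R$, $t_j$ converges to the Dickey–Fuller law. The approximations by $F_{\mathcal B}^\infty$ and $\xi_j$ hold jointly, in Prokhorov distance, for any fixed number of these statistics.*

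*(b) There is $c>0$ such that, with probability tending to one, $|\mathcal B|F_{\mathcal B}\ge cn/p$ for all symmetric $\mathcal B\not\subset\mathcal R$, and $t_j\le-c\sqrt{n/p}$ for each real root $j\notin\mathcal R$.*

**Remark 3.1.** In the setting of Proposition 2.1(a), $\sum h|\psi_h|<\infty$. The two rate conditions therefore hold whenever $k\to\infty$ and $k(\log k)^3=o(T^{1/2})$. In the notation of [17], our $W_1$ is $(\lambda_3W_3+i\lambda_4W_4)/(\lambda_3^2+\lambda_4^2)^{1/2}$, and our $|\xi_1|^2$ is their $(\xi_3^2+\xi_4^2)/2$. Thus their Theorem 3.1 is a special case, and it needs neither the VARMA form nor a polynomial lower bound on $k$.

**Remark 3.2.** Under Assumption 4, the choice $q=2+\log p$ gives $\rho_T\le C(\log p)^9\sqrt{p/n}$. If $k\le S$, then $\rho_T\to0$ as soon as
$$\log S=o(T^{1/18}).$$
With $2q$ moments, it suffices that $S^{12/q}(\log S)^6=o(T)$. If $g(d)\le Ke^{-|d|/K}$, then $\log f$ is analytic and bounded on a fixed annulus, so $\delta_T$ is exponentially small in $m$. Dependence at the annual lag is also allowed. For $V_\tau=(1-\Theta L^S)(\sigma_\tau\epsilon_\tau)$ with fixed $|\Theta|<1$ and periodic $\sigma_\tau$, the bound (3.2) is negligible once $k$ is a large multiple of $S\log n$.

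The next result limits the damage that periodic variation can do to individual tests.

**Proposition 3.1.** Under Assumption 1, the law of $\xi_j$ depends only on $\kappa_j=|EW_j(1)^2|$, and $\sum_j\kappa_j^2\le2K^4$.

At a complex root, $\kappa_j=0$ gives the tabulated HEGY law. By Lemma 4 below, for each $\varepsilon>0$ the law of $F^\infty_{\{j,-j\}}$ is within Kolmogorov distance $\varepsilon$ of the tabulated one at all but $N(\varepsilon,K)$ frequencies, however large $S$ is.

### 3.3 Tests of a growing number of roots

**Theorem 3.2.** *Suppose Assumptions 1 and 4 hold. There is an absolute constant $C_0$ such that the following hold if $\varepsilon_T=(\log n)^{C_0}(\sqrt{p/n}+\delta_T)\to0$.*

*(a) The data and $\mathbf B$ can be defined on one probability space so that*
$$\max_{\mathcal B\subset\mathcal R}\Big|\sqrt{F_{\mathcal B}}-\sqrt{F^\infty_{\mathcal B}}\Big|+\max_{j\in\mathcal R\cap\{0,S/2\}}|t_j-\xi_j|=O_p(\varepsilon_T).$$

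*(b) If also $\Omega\succeq I/K$, $\mathcal B\subset\mathcal R$ and $|\mathcal B|^{1/2}\varepsilon_T\to0$, then $\sup_x|P(F_{\mathcal B}\le x)-P(F^\infty_{\mathcal B}\le x)|\to0$.*

**Remark 3.3.** Suppose $g(d)\le Ke^{-|d|/K}$ and $k\asymp(\log n)^2$. Then $\varepsilon_T$ is $T^{-1/2}$ times a power of $\log n$. Part (b) covers the joint test of all $S$ roots when $S\le T/(\log T)^C$ for a suitable $C$.

## 4. Bootstrap augmented HEGY test

### 4.1 Bootstrap algorithm

The variable $\xi_j$ is unchanged when $W_j$ is multiplied by a complex number of modulus one. Consequently its law can be recovered from the residuals of (3.1), without estimating $\mathcal R$. We use a truncated lag-window estimator with the standard eigenvalue correction (see [11]).

**Algorithm 4.1.**

*Step 1.* Run (3.1), and record $F_{\mathcal B}$ and the residuals.

*Step 2.* Choose a bandwidth $b\ge1$ and compute
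$$\hat\Sigma_{jl}=\frac1n\sum_{|u-v|\le b}e^{-i\omega_ju+i\omega_lv}\hat e_u\hat e_v,\qquad j,l\in\mathcal B.$$
Replace the negative eigenvalues by zero and rescale to unit diagonal. Call the result $\hat R$, with $\hat R=I$ if a diagonal entry vanishes.

*Step 3.* Draw complex Brownian motions with $W^*_{-j}=\overline{W^*_j}$ and $E^\circ W^*_j(1)\overline{W^*_l(1)}=\hat R_{jl}$. Here $\circ$ denotes conditioning on the data. Compute $F^*_{\mathcal B}$ from them as in the definition of $F^\infty_{\mathcal B}$.

*Step 4.* Reject if $F_{\mathcal B}$ exceeds the conditional $(1-\alpha)$ quantile of $F^*_{\mathcal B}$.

### 4.2 Consistency of the bootstrap

Let $\delta_T^*=\delta_T+\sum_{h>b/3}(g(h)+|\psi_h|)$.

**Theorem 4.1.** *Suppose one of the following holds, with $C_0$ a large enough absolute constant.*

*(i) Assumptions 1–3 hold, $|\mathcal B|$ is bounded, $b\rho_T\to0$ and $\delta_T^*\to0$.*

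*(ii) Assumptions 1 and 4 hold, $\Omega\succeq I/K$, and*
$$\min(|\mathcal B|,\sqrt S)\,(\log n)^{C_0}\big(b\sqrt{p/n}+\delta_T^*\big)\to0.$$

*Then under $H_0^{\mathcal B}$,*
$$\sup_x|P^\circ(F^*_{\mathcal B}\le x)-P(F_{\mathcal B}\le x)|\stackrel p\to0,$$
*and the rejection probability tends to $\alpha$. Under the alternative it tends to one.*

In the setting of Remark 3.3, the choice $b=k$ makes the bootstrap valid for the joint test of all roots when $S\le T/(\log T)^C$.

## 5. Conclusion

The limit theory of the augmented HEGY test under periodic variation remains valid when there are far more seasons than years, and under every null hypothesis. Most individual tests keep approximately their tabulated null laws, and a bootstrap calibrates the remaining ones and the joint tests. We do not claim that the exponent $1/18$ is sharp. Deterministic regressors, and the joint test of all roots when $S$ exceeds $T$, are not covered.

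## Appendix

Constants $C$ and $c$ depend only on $K$. For matrices, $\|\cdot\|_\infty$ is the maximum absolute row sum; for vectors, it is the maximum modulus. For Hermitian matrices it dominates the spectral norm $\|\cdot\|_{\rm op}$. The unmarked norm is Euclidean, or that of $L^2[0,1]$. Put
$$A=qS^{1/q},\qquad A'=qp^{1/q},\qquad \ell=\log p,$$
so that $\rho_T=A^5A'\ell^3\sqrt{p/n}$. Since $p/n\ge1/T$, the condition $\rho_T\to0$ implies $A^2/T\to0$. Since $\delta_T\to0$, we have $\sum|a_h|\le C$, $|\psi^{(m)}|\ge c$ on the unit circle, and $\sigma_m^2=\sigma^2+O(\delta_T^2)$.

### A. Proof of Theorem 3.1

We first change coordinates. With $\nu_l=2\pi l/m$, define for $j\in\mathcal R$ and $l=1,\dots,m$
$$x_{j,\tau}=\sum_{h\ge1}e^{ih\omega_j}V_{\tau-h}=e^{i\omega_j\tau}X_{j,\tau-1},\qquad J_{l,\tau}=\sum_{h=1}^me^{ih\nu_l}V_{\tau-h},\qquad \zeta_\tau=\psi^{(m)}(L)V_\tau.$$
The polynomials $z\Delta_{\mathcal R\setminus\{j\}}(z)$, $j\in\mathcal R$, and $z^h\Delta_{\mathcal R}(z)$, $1\le h\le m$, form a basis of the polynomials of degree at most $p$ that vanish at zero. Hence (3.1) has the same residuals as the regression of $\zeta$ on the $x_j$ and $J_l$. Call its coefficients $\hat\beta_j$ and $\hat\eta_l$. The fitted autoregressive polynomial is $\hat\alpha(z)=\Delta_{\mathcal R}(z)\hat\vartheta(z)$, where
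$$\hat\vartheta(z)=\psi^{(m)}(z)-\sum_l\hat\eta_l\sum_{h=1}^m(e^{i\nu_l}z)^h-\sum_{j\in\mathcal R}\hat\beta_j\frac{e^{i\omega_j}z}{1-e^{i\omega_j}z}.\tag{A.1}$$
From (3.1), $\hat\alpha(e^{-i\omega_j})=-S\hat\pi_j$. Thus $S\hat\pi_j=\Delta_{\mathcal R\setminus\{j\}}(e^{-i\omega_j})\hat\beta_j$ for $j\in\mathcal R$. The factor is nonzero, and it is positive for a real root. For $\mathcal B\subset\mathcal R$, the statistics $F_{\mathcal B}$ and $t_j$ are therefore those of $\hat\beta$.

Write $\langle x,y\rangle=\sum_{\tau=n_0+1}^n\bar x_\tau y_\tau$ and
$$G_{jj'}=\langle x_j,x_{j'}\rangle,\quad P_{jl}=\langle x_j,J_l\rangle,\quad H_{ll'}=\langle J_l,J_{l'}\rangle,\quad U_j=\langle x_j,\zeta\rangle,\quad \mathbf c_l=\langle J_l,\zeta\rangle.$$
Let $D$ be the diagonal part of $G$.

Each of these entries is a quadratic form $V'QV$. If $|Q(u,v)|\le M$, Assumptions 1 and 2 give
$$\|V'QV\|_q\le CqnM,\qquad \|V'QV-EV'QV\|_q\le CqM\sqrt N,\tag{A.2}$$
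where $N$ is the number of nonzero entries of $Q$. The term $e$ contributes at most $KSM$ to the mean. A maximum of $N$ variables has $L^q$ norm at most $N^{1/q}$ times the largest individual norm.

Define
$$\Sigma_{jl}=\frac1S\sum_{s,s'=1}^Se^{-i\omega_js+i\omega_ls'}\Omega_{ss'},\qquad I_j=\sum_{1\le u<v\le n}e^{-i\omega_j(v-u)}V_uV_v.$$
Then $\Sigma_{jj}=f(\omega_j)$. For an interval $\mathcal I\subset\{1,\dots,n\}$, let $X_j(\mathcal I)=\sum_{u\in\mathcal I}e^{-i\omega_ju}V_u$.

**Lemma 1.** *Uniformly in all indices:*

*(a) $EX_j(\mathcal I)\overline{X_l(\mathcal I')}=|\mathcal I\cap\mathcal I'|\Sigma_{jl}+O(S)$.*

*(b) $E\mathbf c_l=O(p)$ and $E\langle\zeta,\zeta\rangle=n\sigma_m^2+O(p)$.*

*(c) $\|U_j-\psi(e^{-i\omega_j})(I_j-EI_j)\|_r\le Crn(\sqrt{p/n}+\delta_T)$ for $2\le r\le q$.*

*Proof.* (a) Fix the lag $d=u-v$. The summand is $S$-periodic in $u$ and bounded by $g(d)$. The range of $u$ is an interval whose length is within $|d|$ of $|\mathcal I\cap\mathcal I'|$. Replacing the summand by its average costs $O((S+|d|)g(d))$, and these costs sum to $O(S)$.

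(b) In the same way, for $h,d\ge0$,
$$\sum_{\max(n_0,h,d)<\tau\le n}\gamma(\tau-h,\tau-d)=n\tilde\gamma(d-h)+O\big((p+\max(h,d))\,g(d-h)\big).$$
Multiply by $a_h$ and sum over $h$. The errors sum over $d$ to $O(p)$. The Yule–Walker equations say that $\sum_ha_h\tilde\gamma(d-h)$ equals $\sigma_m^2$ for $d=0$ and vanishes for $1\le d\le m$. This proves (b).

(c) Since $\sum_h\psi_h\tilde\gamma(d-h)=0$ for all $d\ge1$, the same calculation gives $EU_j=O(n\delta_T+p)$. The coefficient of $V_uV_v$ in $U_j$ is
$$e^{-i\omega_j(v-u)}\sum_ha_he^{-i\omega_jh}\,\mathbf 1(u<v+h,\ n_0<v+h\le n).$$
It is bounded, and it agrees with the coefficient in $\psi^{(m)}(e^{-i\omega_j})I_j$ except at $3np$ pairs at most. Apply Assumption 2, and then replace $\psi^{(m)}$ by $\psi$ at a cost of $Crn\delta_T$. ∎

**Lemma 2.** *If $\rho_T\to0$, then*
$$\|G-D\|_\infty=O_p(Anp\ell),\qquad \|P\|_\infty=O_p(Anm\ell),\qquad \|P^*\|_\infty=O_p(A'np\ell),$$
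$$\|U\|_\infty=O_p(An),\qquad \|\mathbf c\|_\infty=O_p(A'\sqrt{np}),\qquad \|\mathbf c\|^2=O_p(mnp),\qquad \|D^{-1}\|_\infty=O_p(A^2/n^2).$$
*With probability tending to one, $\|H^{-1}\|_\infty\le C\ell/(nm)$ and $\|H^{-1}\|_{\rm op}\le C/(nm)$.*

*Proof.* Consider the inner product of two regressors with frequencies $\omega$ and $\omega'$. Up to a phase, the coefficient of $V_uV_v$ is the sum of $e^{i\tau(\omega'-\omega)}$ over an interval of $\tau$. It is thus bounded by $|\sin((\omega-\omega')/2)|^{-1}$. If either regressor is a $J_l$, the interval has at most $m$ points, and the bound improves to
$$d_m(\omega,\omega')=\min\{m,\ |\sin((\omega-\omega')/2)|^{-1}\}.$$
Uniformly in $\omega$ and $j$,
$$\sum_ld_m(\omega,\nu_l)\le Cm\ell,\qquad \sum_{j'}d_m(\omega,\omega_{j'})\le Cp\ell,\qquad \sum_{j'\ne j}\Big|\sin\frac{\omega_j-\omega_{j'}}2\Big|^{-1}\le CS\ell.\tag{A.3}$$
Apply (A.2), then Minkowski's inequality within each row, and then take the maximum over rows. This gives the first three bounds.

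The coefficients of $U_j$ and $\mathbf c_l$ are bounded by $\sum|a_h|$, and those of $\mathbf c_l$ vanish for $|u-v|>m$. With Lemma 1(b), this gives the next three bounds.

For $H$, let $\Gamma=(\tilde\gamma(h-h'))_{h,h'=1}^m$ and $\Phi_{hl}=e^{ih\nu_l}$, so that $\Phi^*\Phi=mI$. The coefficient of $V_uV_{u-d}$ in $H_{ll'}$ vanishes for $|d|\ge m$. For $p<u\le n-p$ it equals
$$\sum_{h:\ 1\le h,\,h+d\le m}e^{-ih\nu_l+i(h+d)\nu_{l'}},$$
which does not depend on $u$. Averaging $\gamma(u,u-d)$ over these $u$, and bounding the other $2p$ values directly, yields
$$EH_{ll'}=n(\Phi^*\Gamma\Phi)_{ll'}+O(p\,d_m(\nu_l,\nu_{l'})).$$
By (A.2) and (A.3),
$$\|H-n\Phi^*\Gamma\Phi\|_\infty=O_p(A'\sqrt{np}\,m\ell)=o_p(nm/\ell).$$

The Christoffel–Darboux formula [14, Theorem 2.2.7] states that
$$\sum_{h,h'=1}^m(\Gamma^{-1})_{hh'}z^{h-1}\bar w^{h'-1}=\frac{\psi^{(m)}(z)\overline{\psi^{(m)}(w)}-\psi^\dagger(z)\overline{\psi^\dagger(w)}}{\sigma_m^2(1-z\bar w)},$$
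where $\psi^\dagger(z)=z^m\psi^{(m)}(1/z)$. Also $\|\Gamma^{-1}\|_{\rm op}\le K$. Together these give $|(\Phi^*\Gamma^{-1}\Phi)_{ll'}|\le Cd_m(\nu_l,\nu_{l'})$. Hence
$$(n\Phi^*\Gamma\Phi)^{-1}=\frac{\Phi^*\Gamma^{-1}\Phi}{nm^2}$$
has row-sum norm at most $C\ell/(nm)$ and spectral norm at most $K/(nm)$. A Neumann series transfers both bounds to $H^{-1}$.

For $D$, fix $a\ge1$ and let $w=\lfloor n/(aA^2)\rfloor$. Then $w\le n/4$ and $w/S\to\infty$. Put
$$\mathcal U_j=\sum_{\tau=n_0}^{n-1-w}|X_{j,\tau+w}-X_{j,\tau}|^2\le4G_{jj}.$$
By Lemma 1(a), $E\mathcal U_j\ge nw/(4K)$ for large $T$. The coefficients of $\mathcal U_j$ are bounded by $w$ and vanish for $|u-v|\ge w$. By (A.2) and Markov's inequality,
$$P\Big(\mathcal U_j<\frac{nw}{8K}\Big)\le\big(Cq\sqrt{w/n}\big)^q\le\frac1S\Big(\frac C{\sqrt a}\Big)^q.$$
Sum over $j$ and take $a$ large. ∎

The next lemma separates the frequencies. Let $Z_j=U_j/(\sigma_m\sqrt{G_{jj}})$.

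**Lemma 3.** *If $\rho_T\to0$, then $\|\zeta-\hat e\|^2=O_p(A^4p)$ and*
$$\max_{\mathcal B\subset\mathcal R}\bigg|\sqrt{F_{\mathcal B}}-\Big(\frac1{|\mathcal B|}\sum_{j\in\mathcal B}|Z_j|^2\Big)^{1/2}\bigg|+\max_{j\in\mathcal R\cap\{0,S/2\}}|t_j-Z_j|=O_p(\rho_T).$$

*Proof.* Define
$$\mathcal E=D^{-1/2}(G-D-PH^{-1}P^*)D^{-1/2},\qquad \tilde U=D^{-1/2}(U-PH^{-1}\mathbf c).$$
Partitioned regression gives $y:=D^{1/2}\hat\beta=(I+\mathcal E)^{-1}\tilde U$. By Lemma 2,
$$\|Z\|_\infty=O_p(A^2),\qquad \|\mathcal E\|_\infty=O_p(A^3A'\ell^3p/n),\qquad \|\tilde U-\sigma_mZ\|_\infty=O_p(A^2A'\ell^2\sqrt{p/n}).$$
In particular $A^2\|\mathcal E\|_\infty=O_p(\rho_T)$, and therefore $\|y-\sigma_mZ\|_\infty=O_p(\rho_T)$.

The explained sum of squares is
$$\|\zeta-\hat e\|^2=\mathbf c^*H^{-1}\mathbf c+\tilde U^*(I+\mathcal E)^{-1}\tilde U=O_p(p+SA^4).$$
The matrix of the form $\langle\zeta,\zeta\rangle$ has bounded spectral norm, hence Frobenius norm $O(\sqrt n)$. With Lemma 1(b),
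$$\hat\sigma^2=\sigma_m^2+O_p(n^{-1/2}+A^4p/n).$$
Thus $A^2|\hat\sigma/\sigma_m-1|=O_p(\rho_T)$. Finally,
$$F_{\mathcal B}=\frac{y_{\mathcal B}^*\big[((I+\mathcal E)^{-1})_{\mathcal B\mathcal B}\big]^{-1}y_{\mathcal B}}{|\mathcal B|\hat\sigma^2},\qquad t_j=\frac{y_j}{\hat\sigma\sqrt{((I+\mathcal E)^{-1})_{jj}}}.$$
Every principal submatrix of $(I+\mathcal E)^{-1}$ has its eigenvalues in $1+O(\|\mathcal E\|_\infty)$. The result follows. ∎

We also need some properties of the limit. Write $\xi(W)=\int\overline W\,dW/\|W\|$.

**Lemma 4.** *(a) Let $(W,W')$ be a complex Brownian motion with $E|W(1)|^2=E|W'(1)|^2=1$. Then*
$$P(\|W\|\le x)\le Ce^{-c/x^2},\qquad E|\xi(W)|^2\le C,\qquad E|\xi(W)-\xi(W')|^2\le CE|W(1)-W'(1)|^2.$$

*(b) Suppose $|\mathcal B|$ is bounded or $\Omega\succeq I/K$. If $\eta_T=o(|\mathcal B|^{-1/2})$, then $\sup_xP(|F^\infty_{\mathcal B}-x|\le\eta_T)\to0$.*

*Proof.* (a) The real or the imaginary part of $W$ has variance at least $1/2$. The first bound follows from the Cameron–Martin formula $E\exp(-\frac{\lambda^2}2\int B^2)=(\cosh\lambda)^{-1/2}$ for a standard Brownian motion $B$. So all moments of $1/\|W\|$ are bounded. The Burkholder–Davis–Gundy and Hölder inequalities give the other two bounds.

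(b) Suppose $W_j(r)=\tilde W_j(r)+w_jNr$, with $N$ standard normal and independent of $\tilde W_j$. Expanding the Riemann sums that define the integrals shows that $|\xi_j|^2=\varphi_j(N)$, where
$$\varphi_j(x)=\frac{\big||w_j|^2x^2/2+\alpha_1x+\alpha_0\big|^2}{|w_j|^2x^2/3+\alpha_3x+\alpha_2}.$$
The $\alpha$'s are functions of $\tilde W_j$ with bounded second moments.

First let $|\mathcal B|$ be bounded. Take for $N$ a standardized nondegenerate real or imaginary part of one $W_j(1)$, and project all the processes on $N$. Given the $\tilde W_j$, the variable $F^\infty_{\mathcal B}$ is a rational function of $N$ that tends to infinity. It therefore has no atoms. By (a), its law is continuous in the correlation matrix of the $W_j$. These matrices range over a compact set, which proves the claim.

By passing to subsequences, it remains to treat $|\mathcal B|\to\infty$ with $\Omega\succeq I/K$. Write $\mathbf B=\mathbf B'+K^{-1/2}\mathbf B''$, with independent terms and $\mathbf B''$ standard. For $j\in\mathcal B$ with $0<j<S/2$, let
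$$N_j=\sqrt{2/S}\sum_s\cos(\omega_js)\mathbf B''_s(1).$$
These are independent standard normal variables. Only $W_{\pm j}$ involves $N_j$, and it does so with $w_j=(2Kf(\omega_j))^{-1/2}\in[c,1]$. Condition on all the $\tilde W_j$. The variables $\varphi_j(N_j)$ are then independent.

Call $j$ good if its four $\alpha$'s are at most $M$ in modulus. By Markov's inequality, at least half of the indices are good with probability at least $1-C/M^2$. For good $j$, we have $\varphi_j(x)/x^2\to3w_j^2/4$ uniformly as $x\to\infty$. So there are two unit intervals, depending only on $K$ and $M$, whose images under $\varphi_j$ are at distance at least $2$. Hence $\varphi_j(N_j)$ gives mass at most $1-c_M$ to every unit interval, for some $c_M>0$.

The Kolmogorov–Rogozin inequality [12] says that a sum of $N$ such independent variables gives mass at most $C\lambda/\sqrt{c_MN}$ to every interval of length $\lambda\ge1$. The probability in question is thus at most
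$$C_M(1+|\mathcal B|\eta_T)|\mathcal B|^{-1/2}+C/M^2.$$
Let $T\to\infty$ and then $M\to\infty$. ∎

*Proof of Theorem 3.1(a).* Pass to a subsequence along which $|\mathcal B|$ is constant and $(\Sigma_{jl})_{j,l\in\mathcal B}$ converges. Split $\{1,\dots,n\}$ into $M$ consecutive intervals $\mathcal I_1,\dots,\mathcal I_M$ of nearly equal length. By Assumption 3 and Lemma 1(a), the variables $X_j(\mathcal I_a)/\sqrt{nf(\omega_j)}$ converge jointly to the increments of the limiting $W_j$.

Let $I_j^M=\sum_{a<a'}\overline{X_j(\mathcal I_a)}X_j(\mathcal I_{a'})$. Its mean is $O(M^2S)=o(n)$. The form $I_j-I_j^M$ has $O(n^2/M)$ nonzero coefficients, each of modulus one. Therefore
$$\|I_j-EI_j-I_j^M\|_2\le Cn/\sqrt M+o(n).$$
By Lemma 1(a) and Cauchy–Schwarz, $G_{jj}/n^2$ differs in $L^1$ from its $M$-point Riemann sum by $O(M^{-1/2})+o(1)$. The corresponding Brownian sums converge as $M\to\infty$. Hence, jointly in $j\in\mathcal B$,
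$$\Big(\frac{I_j-EI_j}{nf(\omega_j)},\ \frac{G_{jj}}{n^2f(\omega_j)}\Big)\Rightarrow\Big(\int\overline{W_j}\,dW_j,\ \|W_j\|^2\Big).$$

Put $\chi_j=\psi(e^{-i\omega_j})\sqrt{f(\omega_j)}/\sigma$. It has modulus one, and it equals one for a real root. Lemma 1(c) gives $Z_j/\chi_j\Rightarrow\xi_j$ jointly. Lemmas 3 and 4 finish the proof. For several statistics, apply the argument to the union of their sets. ∎

*Proof of Theorem 3.1(b).* Let $j\notin\mathcal R$ and $z=e^{-i\omega_j}$. From the proof of Lemma 3, $\|\hat\beta\|_\infty=O_p(A^3/n)$. Since $\hat\eta=H^{-1}(\mathbf c-P^*\hat\beta)$, Lemma 2 gives $m\ell\|\hat\eta\|_\infty=O_p(\rho_T)$. By (A.1) and (A.3), uniformly in $j\notin\mathcal R$,
$$\hat\vartheta(z)=\psi^{(m)}(z)+O_p(\rho_T).$$
So $|\hat\vartheta(z)|\ge c$ with probability tending to one.

The bounds used for $\mathcal E$ hold separately for $G-D$ and for $PH^{-1}P^*$. With probability tending to one, the full Gram matrix therefore dominates $\frac14\operatorname{diag}(D,H)$. In (A.1), the squared coefficients of $\hat\beta$ sum to at most $CS^2$. Those of $\hat\eta$ sum to $m^2$, by Parseval's identity. The least squares variance factor of $\hat\vartheta(z)$ is thus at most
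$$O_p(A^2S^2/n^2)+Cm/n\le Cp/n,$$
with probability tending to one and uniformly in $j$.

Imposing $\vartheta(z)=0$ consequently raises the residual sum of squares by at least $cn/p$, even when complex coefficients are allowed. Every $\mathcal B$ containing $j$ imposes this restriction, and $\hat\sigma^2\le2K$ with probability tending to one. This proves the bound for $F_{\mathcal B}$. For a real root, $t_j^2=F_{\{j\}}$ and $S\hat\pi_j=-\Delta_{\mathcal R}(z)\hat\vartheta(z)<0$. ∎

### B. Proof of Theorem 3.2

Take $q=\log n$, and write $\lesssim$ for an inequality up to a factor $C(\log n)^{C'}$ with $C'$ absolute. Then $\rho_T\lesssim\sqrt{p/n}$, and a maximum over $j$ costs at most a factor $e$ in $L^q$. We use Burkholder's inequality $\|\sum d_i\|_q\le Cq(\sum\|d_i\|_q^2)^{1/2}$ for martingale differences.

We also use Sakhanenko's theorem [16]. For $r\ge2$, independent centred variables $\epsilon_t$ can be coupled with independent centred normal variables $N_t$ of the same variances so that
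$$E\max_t\Big|\sum_{u\le t}(\epsilon_u-N_u)\Big|^r\le Cr^{2r}\sum_tE|\epsilon_t|^r.$$
Apply it with $r=2q$ to each season separately. Let $E_{s,t}=\sum_{t'=1}^t\epsilon_{(t'-1)S+s}$. We obtain standard Brownian motions $B_s$ on $[0,T]$ such that the pairs $(E_s,B_s)$ are independent over $s$, and $d_{s,t}=E_{s,t}-B_s(t)$ satisfies $\|\max_t|d_{s,t}|\|_{2q}\lesssim1$.

Let $\Theta_{s's}=\sum_{h:\,s+h\equiv s'}\theta_{s',h}$. Then $\Omega=\Theta\Theta'$, so we may take $\mathbf B(r)=T^{-1/2}\Theta(B_s(Tr))_s$. Fix $j$ and put
$$w_u=\sum_he^{-i\omega_j(u+h)}\theta_{u+h,h}.$$
This sequence is $S$-periodic and bounded by $K$, and
$$\sqrt{nf(\omega_j)}\,W_j(r)=\sum_{s=1}^Sw_sB_s(Tr).$$

*The numerator.* As a form in $\epsilon$, the coefficient of $\epsilon_u\epsilon_v$ in $I_j$ is
$$\sum_{h,h'}e^{i\omega_j(u+h)-i\omega_j(v+h')}\theta_{u+h,h}\,\theta_{v+h',h'}\,\mathbf 1(1\le u+h<v+h'\le n).$$
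Replace the indicator by $\mathbf 1(1\le u,v\le n,\ \lceil u/S\rceil<\lceil v/S\rceil)$. For given $h$ and $h'$, this changes at most $Cn(S+h+h')$ entries. By Assumption 4, the total change has Frobenius norm at most $C\sqrt{nS}$. The new form is centred and equals
$$\sum_{s,s'}\bar w_sw_{s'}I_{ss'},\qquad I_{ss'}=\sum_{t=1}^TE_{s,t-1}(E_{s',t}-E_{s',t-1}).$$
By the Hanson–Wright inequality (Appendix D), it differs from $I_j-EI_j$ by $\lesssim\sqrt{nS}$ in $L^q$.

Let $\Delta_{ss'}=I_{ss'}-\int_0^TB_s\,dB_{s'}$. We claim that $\|\Delta_{ss'}\|_q\lesssim\sqrt T$. For $s=s'$, this follows from
$$2\Delta_{ss}=E_{s,T}^2-B_s(T)^2-\sum_t(\epsilon^2_{(t-1)S+s}-1).$$
For $s\ne s'$, summation by parts gives
$$\begin{aligned}\Delta_{ss'}={}&\sum_td_{s,t-1}\epsilon_{(t-1)S+s'}+B_s(T)d_{s',T}-\sum_td_{s',t}(B_s(t)-B_s(t-1))\\&-\int_0^T(B_s(t)-B_s(\lfloor t\rfloor))\,dB_{s'}(t).\end{aligned}$$
In each of the two sums, condition on the season that supplies $d$ and apply Burkholder's inequality. All four terms are $\lesssim\sqrt T$.

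The $\Delta_{ss}$ are independent and centred. For $s\neq s'$, the variable $\Delta_{ss'}$ depends only on those two seasons, and it has conditional mean zero given either one. Apply Burkholder's inequality first in the larger season index and then in the smaller. This yields $\|\sum\bar w_sw_{s'}\Delta_{ss'}\|_q\lesssim S\sqrt T$. Hence
$$\Big\|\frac{I_j-EI_j}n-f(\omega_j)\int\overline{W_j}\,dW_j\Big\|_q\lesssim T^{-1/2}.\tag{B.1}$$

*The denominator.* Let $t=\lfloor Tr\rfloor$. The difference $X_{j,\lfloor nr\rfloor}-\sum_sw_sE_{s,t}$ is linear in $\epsilon$. Its coefficients have Euclidean norm at most $\sum_h\theta_h^*\sqrt{2h+S}\le C\sqrt S$. Also, $\sum_sw_s(E_{s,t}-B_s(Tr))$ has $S$ independent centred terms, each $\lesssim1$ in $L^q$. Therefore, uniformly in $r$,
$$\big\|n^{-1/2}X_{j,\lfloor nr\rfloor}-\sqrt{f(\omega_j)}\,W_j(r)\big\|_q\lesssim T^{-1/2}.$$
Integrate over $r$. Discarding the range $r<n_0/n$ costs $\lesssim p/n$, so
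$$\big\|\sqrt{G_{jj}}/n-\sqrt{f(\omega_j)}\,\|W_j\|\,\big\|_q\lesssim\sqrt{p/n}.\tag{B.2}$$

By Lemma 4(a), $\max_j1/\|W_j\|=O_p(\sqrt{\log n})$. By the Burkholder–Davis–Gundy inequality, $\max_j|\int\overline{W_j}\,dW_j|=O_p(\log n)$. Combining these with (B.1), (B.2) and Lemma 1(c) gives
$$\max_{j\in\mathcal R}|Z_j-\chi_j\xi_j|=O_p(\varepsilon_T)$$
for $C_0$ large. Lemma 3 and the triangle inequality prove (a).

Since $EF^\infty_{\mathcal B}\le C$, part (a) gives $F_{\mathcal B}-F^\infty_{\mathcal B}=O_p(\varepsilon_T)=o_p(|\mathcal B|^{-1/2})$. Lemma 4(b) then proves (b). ∎

### C. Proof of Theorem 4.1

Assume first that $\mathcal B\subset\mathcal R$. All matrices indexed by frequencies are restricted to $\mathcal B$. Put
$$\Sigma^\zeta_{jl}=\psi^{(m)}(e^{-i\omega_j})\,\overline{\psi^{(m)}(e^{-i\omega_l})}\,\Sigma_{jl},$$
and let $R$ be its correlation matrix. It is the covariance matrix of the $W_j(1)$, each multiplied by a phase. So Brownian motions with covariance $R$ produce the law of $F^\infty_{\mathcal B}$. Let $\tilde\Sigma$ be defined like $\hat\Sigma$, with $\zeta$ in place of $\hat e$. We bound three errors.

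*Bias.* The periodic part of the covariance of $\zeta$ is bounded at lag $d$ by
$$g_\zeta(d)=\sum_{h,h'}|a_ha_{h'}|\,g(d-h+h'),\qquad\text{and}\qquad \sum_{|d|>b}g_\zeta(d)\le C\delta_T^*.$$
Averaging over seasons as in Lemma 1 gives $E\tilde\Sigma_{jl}=\Sigma^\zeta_{jl}-\Lambda_{jl}+O((p+b)/n)$, where $\Lambda$ collects the lags $|d|>b$. Before the unitary Fourier transform over seasons, $\Lambda$ is a symmetric matrix with absolute row sums at most $C\delta_T^*$. Thus $\|\Lambda\|_{\rm op}\le C\delta_T^*$.

*Variance.* Assumption 2 gives $E|\tilde\Sigma_{jl}-E\tilde\Sigma_{jl}|^2\le Cb/n$.

*Residuals.* Let $r=\hat e-\zeta$. By Cauchy–Schwarz and Lemma 3,
$$\max_{j,l}|\hat\Sigma_{jl}-\tilde\Sigma_{jl}|\le\frac{2b+1}n\|r\|(\|\hat e\|+\|\zeta\|)=O_p(bA^2\sqrt{p/n}).\tag{C.1}$$

In case (i), these bounds show that $\|\hat\Sigma-\Sigma^\zeta\|_F\stackrel p\to0$.

In case (ii), take $q=\log n$. We need a second bound on the residual error. The matrix $\hat\Sigma-\tilde\Sigma$ is a submatrix of the unitary Fourier transform of the $S\times S$ matrix with entries
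$$\frac1T\sum_{u\equiv s,\ v\equiv s',\ |u-v|\le b}(r_u\zeta_v+\zeta_ur_v+r_ur_v).$$
Each sum has at most $(2b+1)T$ terms. Apply Cauchy–Schwarz to the first two products, and bound the third by the sum of the absolute entries. This gives
$$\|\hat\Sigma-\tilde\Sigma\|_F\le Cb\,T^{-1/2}\|r\|\max_u|\zeta_u|+Cb\,T^{-1}\|r\|^2.\tag{C.2}$$
Here $\max_u|\zeta_u|=O_p(\log n)$ and $\|r\|^2=O_p(p\log^4n)$.

Let $\mu=\min(|\mathcal B|,\sqrt S)$. Use (C.1) if $\mu=|\mathcal B|$, and (C.2) otherwise. Note that $|\mathcal B|\le\mu^2$ and $|\mathcal B|\le\mu\sqrt S$. The three errors together give, for an absolute $C'$,
$$\|\hat\Sigma-\Sigma^\zeta\|_F=O_p\big(\mu(\log n)^{C'}(b\sqrt{p/n}+\delta_T^*)\big)=o_p(1).$$

In both cases, removing negative eigenvalues is a projection in Frobenius norm, so it does not increase this error. The matrix $\Sigma^\zeta$ has bounded spectral norm, and its diagonal is bounded below. Hence $\|\hat R-R\|_F\stackrel p\to0$. It follows that
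$$\|\hat R^{1/2}-R^{1/2}\|_F\stackrel p\to0.$$
In case (i) this holds by uniform continuity. In case (ii) it holds because $R\succeq cI$ and $\|\hat R^{1/2}-R^{1/2}\|_F\le c^{-1/2}\|\hat R-R\|_F$.

Now apply the two square roots to the same standard Brownian motion, in real cosine and sine coordinates. Lemma 4(a) gives
$$E^\circ\Big|\sqrt{F^*_{\mathcal B}}-\sqrt{F^\infty_{\mathcal B}}\Big|^2\le\frac C{|\mathcal B|}\|\hat R^{1/2}-R^{1/2}\|_F^2=o_p(|\mathcal B|^{-1}).$$
By Lemma 4(b), the conditional distribution function of $F^*_{\mathcal B}$ approaches that of $F^\infty_{\mathcal B}$ uniformly, in probability. Theorem 3.1(a) or 3.2(b) gives the same approximation for $F_{\mathcal B}$; the latter applies because $\mu\ge|\mathcal B|^{1/2}$. Since $F^\infty_{\mathcal B}$ has no atoms, the rejection probability tends to $\alpha$.

Under the alternative, we still have $E^\circ F^*_{\mathcal B}\le C$, so the critical value is at most $C/\alpha$. Both (i) and (ii) imply $|\mathcal B|p/n\to0$. Theorem 3.1(b) completes the proof. ∎

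### D. Proofs of the propositions and of (3.2)

*Proof of Proposition 2.1.* Assumption 2 is preserved by bounded linear maps, because $\|\mathcal A'Q\mathcal A\|_F\le\|\mathcal A\|_{\rm op}^2\|Q\|_F$. It therefore suffices to check it for the innovations.

(b) The Hanson–Wright inequality [8] gives $\|\epsilon'Q\epsilon-E\epsilon'Q\epsilon\|_r\le Cr\|Q\|_F$ for all $r\ge2$. With $2q$ moments, apply Burkholder's inequality twice to the off-diagonal part and once to the diagonal part. The coefficients of $\epsilon$ in $X_{j,\tau}$ are bounded, and their squares sum to $O(n)$. Lyapunov's theorem then gives Assumption 3.

(a) The series $\Delta_{\mathcal R}(L)Y$ is a periodic linear process whose coefficients have a summable first moment, plus a geometrically decaying transient. Its vector spectral density is nonsingular, so $f>0$. Baxter's result [1] gives $\sum h|\psi_h|<\infty$. This verifies Assumption 1. Assumption 3 follows from the multivariate invariance principle for the annual vectors, which underlies Lemma 1 of [17].

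Under their Assumption 2.A, the annual innovation vectors are martingale differences with bounded fourth moments, and $\sum_h|\mathrm{Cov}(\epsilon_u\epsilon_v,\epsilon_{u'-h}\epsilon_{v'-h})|$ is uniformly bounded. Orthogonality, Hölder's inequality and Burkholder's inequality bound the variance of the terms of $\epsilon'Q\epsilon$ from different years by $C\|Q\|_F^2$. The terms within a year form sixteen sums, each of which obeys the same bound by the covariance condition.

Under their Assumption 2.B, the innovations have $4+\vartheta$ moments and mixing coefficients satisfying $\sum_rr\,a(r)^{\vartheta/(4+\vartheta)}<\infty$. By Davydov's inequality [5], a fourth cumulant is at most $Ca(r)^{\vartheta/(4+\vartheta)}$, where $r$ is the largest gap between its ordered years. For fixed $(u,v)$, only $O(r^2)$ pairs $(u',v')$ give a largest gap of at most $r$. Thus $\sum_{u',v'}|\mathrm{Cov}(\epsilon_u\epsilon_v,\epsilon_{u'}\epsilon_{v'})|\le C$, and Schur's test gives Assumption 2. ∎

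*Proof of Proposition 3.1.* Rotate $W_j$ so that $EW_j(1)^2=\kappa_j$. Its real and imaginary parts are then independent, with variances $(1\pm\kappa_j)/2$. The rotation leaves $\xi_j$ unchanged, which proves the first claim. Next,
$$\kappa_jf(\omega_j)=|\Sigma_{j,-j}|\le\sum_d\Big|\frac1S\sum_se^{-2i\omega_js}\gamma(s,s-d)\Big|.$$
The map $j\mapsto2j$ is at most two-to-one. By Parseval's identity, the $d$-th term has Euclidean norm over $j$ at most $\sqrt2\,g(d)$. Minkowski's inequality and $f\ge1/K$ finish the proof. ∎

*Proof of (3.2).* For a causal filter $a$ with $a_0=1$, the prediction variance under $\tilde\gamma$ is $\sigma^2+(2\pi)^{-1}\int|a-\psi|^2f$. The filter $\psi^{(m)}$ minimizes it among polynomials of degree $m$. Comparing with the truncation of $\psi$ gives
$$\sum_h|a_h-\psi_h|^2\le K^2\sum_{h>m}\psi_h^2.$$
Apply Cauchy–Schwarz to the first $m$ terms of $\delta_T$. The same identity gives $0\le\sigma_m^2-\sigma^2\le K\delta_T^2$. ∎
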